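# Clustering Redemption Revisited—A Short Proof that k-Means Is Admissible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg [7] proved that scale invariance, richness and consistency are incompatible. Cohen-Addad, Kanade and Mallmann-Trenn [6] proposed to demand consistency only when the elbow method keeps selecting the same number of clusters. Their main theorem states that $k$-means obeys the resulting axioms on balanced instances with $\alpha$-center proximity for $\alpha>5.3$, and that $k$-median does so for an unspecified constant $\alpha$. We give a short proof that treats both objectives at once, works for all $\alpha>2+\sqrt3\approx3.73$, and never compares the sizes of clusters. The new observation is that the ratio selected by the elbow method is always at least 2.

## 1 Introduction

Kleinberg [7] asked three things of a clustering procedure. Its output should not depend on the unit of distance (*scale invariance*). Every partition should be a possible output (*richness*). Finally, the output should survive when distances inside clusters shrink and distances between clusters grow (*consistency*). He proved that no procedure has all three properties.

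Consistency is the most debatable of these, since shrinking some distances inside a cluster can break it into two visible groups. Cohen-Addad, Kanade and Mallmann-Trenn [6] therefore let the procedure choose the number of clusters by the *elbow method*: it takes the $k\in\{2,\dots,n-1\}$ that maximizes the ratio $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ of optimal costs. Their *refined consistency* axiom lets the output change, provided that this number changes too. They call a procedure *admissible* if it satisfies scale invariance, richness and refined consistency.

Their main result [6, Theorem 3.4] concerns instances in which cluster sizes differ by a factor of at most $3/2$, and every point is $\alpha$ times closer to its own center than to the other centers. On such instances $k$-means is admissible if $\alpha>5.3$, and $k$-median is admissible if $\alpha$ is a large enough constant.

### 1.1 Our contributions

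We give a simpler proof of a stronger form of this theorem (Theorem 3.2). The outline comes from [6]: if an optimal solution of the perturbed instance leaves an original cluster without a center, then the elbow method prefers $k+1$ to $k$.

To establish this, [6] uses an exchange argument to find a cluster that holds several centers and serves few outside points. It estimates the cost of merging those centers, uses balance to compare this with the gain in another cluster, and checks the resulting inequality by computer algebra.

We need none of these steps. Write $\mathrm{OPT}$ and $\mathrm{OPT}'$ for the original and perturbed optimal costs. Reopening the original center of the neglected cluster saves at least a certain amount $g$. Closing that same center in the *original* solution leaves a solution of cost below $\mathrm{OPT}_k+2g$, in either metric. The ratio selected by the elbow method is at least 2, because the ratio at $n-1$ is. It follows that $\mathrm{OPT}_k<2g$, and so

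$$\mathrm{OPT}'_{k-1}\cdot\mathrm{OPT}'_{k+1}<4g\,(\mathrm{OPT}'_k-g)\le(\mathrm{OPT}'_k)^2 .$$

**Stable clustering instances.** Only the original instance has to satisfy center proximity. The perturbed instance can be any metric obtained by a consistent transformation. This is the setting of the theorem in [6], where $k$-means is defined on metric spaces (Definition 1.1 there) and the proof applies the triangle inequality to perturbed distances (Claims 3.8 and 3.9 there). Other parts of [6] also allow non-metric dissimilarities. We show separately that the theorem is false for non-metric perturbations, for every $\alpha$ (Theorem 4.1).

### 1.2 Related Work

The closest work is [6], and we know of no other proof of its main theorem. Besides the outline, we borrow its idea of adding a center to the neglected cluster [6, Claim 3.9].

Awasthi, Blum and Sheffet [2] introduced center proximity and proved the first inequality of Lemma 3.3 below; see also Balcan and Liang [3]. The second inequality, with the threshold $2+\sqrt3$, is due to Ben-David and Reyzin [5]. We reprove both in a few lines.

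Ostrovsky et al. [10] studied instances on which $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ is large. Awasthi, Blum and Sheffet [1] exploit such a gap by deleting one optimal center and reassigning its points, and we use the same device. In those papers the gap is an assumption, whereas here the elbow method supplies it.

There are other ways around Kleinberg's theorem. Ben-David and Ackerman [4] place axioms on quality measures instead of procedures. Kłopotek [8] proves consistency for $k$-means when the gaps between clusters are large compared with the total cost. Kuroda et al. [9] show that analogues of the three axioms are compatible when the output is a hierarchy.

**Organization of the paper:** Section 2 recalls the axioms, and Section 3 proves the main theorem. Section 4 gives counterexamples that mark its limits; they play no part in its proof. Routine verifications are in Appendix A.

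**Preliminaries** An instance is a metric $d$ on $[n]=\{1,\dots,n\}$, where $n\ge3$. Distinct points are at positive distance (see Remark 3.6 for zero distances). We write $d(x,S)=\min_{s\in S}d(x,s)$.

**Definition 1.1** ($k$-Means and $k$-Median). *Let $p=2$ for $k$-means and $p=1$ for $k$-median. The center of a part $A\subseteq[n]$ is a point $c\in A$ minimizing $\sum_{x\in A}d(x,c)^p$. The cost of a partition is the sum of these minima, and $\mathrm{OPT}_j$ is the least cost of a partition into $j$ parts.*

As in [6], centers are data points. Equivalently, $\mathrm{OPT}_j$ is the minimum of $\sum_x d(x,S)^p$ over sets $S$ of $j$ points. The centers of an optimal partition attain this minimum, and every point belongs to the part of a nearest center. We write $\mathrm{OPT}'_j$ for the optimal cost under a second distance function $d'$.

## 2 The Axiomatic Framework

Call $\mathrm{OPT}_{j-1}/\mathrm{OPT}_j$ the *ratio at $j$*. Let $k^*(d)$ be the $j\in\{2,\dots,n-1\}$ with the largest ratio, and let $f(d)$ be an optimal partition into $k^*(d)$ parts. Ties are resolved by fixed orders on integers and on partitions. The following axioms are those of [7], as amended in [6].

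**Axiom 2.1** (Scale Invariance). *$f(\lambda d)=f(d)$ for all $\lambda>0$.*

**Axiom 2.2** (Richness). *Every partition with between $2$ and $n-1$ parts equals $f(d)$ for some $d$.*

The two trivial partitions are left out because the procedures of [6] are not allowed to output them. Given a partition $\mathcal C$, we call $d'$ a *$\mathcal C$-consistent transformation* of $d$ if $d'\le d$ on pairs inside a part and $d'\ge d$ on all other pairs.

**Axiom 2.3** (Refined Consistency). *If $d'$ is an $f(d)$-consistent transformation of $d$ and $k^*(d')=k^*(d)$, then $f(d')=f(d)$.*

An objective is *admissible on a class of instances* if Axioms 2.1 and 2.2 hold, and Axiom 2.3 holds for every $d$ in the class and every metric $d'$. The metric $d'$ need not belong to the class.

## 3 Admissible Clustering Functions

We first recall the two conditions imposed in [6].

**Definition 3.1** (Center proximity [2]). *Let $f(d)=\{C_1,\dots,C_k\}$ have centers $c_1,\dots,c_k$. The instance satisfies $\alpha$-center proximity if $d(x,c_\ell)\ge\alpha\, d(x,c_i)$ whenever $x\in C_i$ and $\ell\ne i$. It is $\delta$-balanced if $|C_i|\le(1+\delta)|C_\ell|$ for all $i,\ell$.*

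**Theorem 3.2.** *Let $\alpha>2+\sqrt3$. Both $k$-means and $k$-median are admissible on the instances that satisfy $\alpha$-center proximity and have $k^*\ne n-1$. In particular, for every $\delta<1$, both are admissible on the $\delta$-balanced instances that satisfy $\alpha$-center proximity.*

The second assertion contains [6, Theorem 3.4]. It follows from the first, since a partition into $n-1$ parts has a part of size 2 and a part of size 1.

*Proof.* Axioms 2.1 and 2.2 are checked in Appendix A, so we turn to Axiom 2.3. Let $k=k^*(d)\le n-2$, and let $\mathcal C=f(d)=\{C_1,\dots,C_k\}$ have centers $c_1,\dots,c_k$. For $x\in C_i$ put $r(x)=d(x,c_i)$, so that $\mathrm{OPT}_k=\sum_x r(x)^p$. We use two standard consequences of center proximity, also proved in Appendix A.

**Lemma 3.3** ([2, 5]). *If $x,x'\in C_i$ and $y\notin C_i$, then*

$$\max\{r(x),r(y)\}\le\frac{d(x,y)}{\alpha-1} \tag{1}$$

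*and*

$$d(x,x')<d(x,y). \tag{2}$$

Let the metric $d'$ be a $\mathcal C$-consistent transformation of $d$ with $k^*(d')=k$, and let $S$ be the set of centers of $f(d')$. Passing to $d'$ can only lower the left side of (2) and raise its right side. So if $S$ meets every $C_i$, the unique nearest center of each point lies in its own cluster, and $f(d')=\mathcal C$.

Suppose, for a contradiction, that $S$ misses some $C_j$. Define

$$g=\sum_{x\in C_j}\bigl(d'(x,S)^p-r(x)^p\bigr).$$

Since $d'(x,c_j)\le r(x)$ for $x\in C_j$, adding $c_j$ to $S$ shows that

$$\mathrm{OPT}'_{k+1}\le\mathrm{OPT}'_k-g. \tag{3}$$

**Claim 3.4.** *Both $\mathrm{OPT}_{k-1}$ and $\mathrm{OPT}'_{k-1}$ are less than $\mathrm{OPT}_k+2g$.*

Let $\rho$ be either $d$ or $d'$, and use the $k-1$ centers $T=\{c_i:i\ne j\}$. A point $x\notin C_j$ has $\rho(x,T)\le r(x)$. For $x\in C_j$, put $e=d'(x,S)>0$ and choose $s\in S$ with $d'(x,s)=e$. Then $s\notin C_j$, so $d(x,s)\le e$. By (1), both $r(x)$ and $r(s)$ are at most $e/(\alpha-1)$. Hence

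$$\rho(x,T)\le\rho(x,s)+\rho(s,T)\le e+r(s)\le\frac{\alpha e}{\alpha-1},$$

and therefore

$$\rho(x,T)^p+r(x)^p\le\frac{\alpha^p+1}{(\alpha-1)^p}\,e^p<2e^p .$$

The last step amounts to $\alpha>3$ when $p=1$, and to $\alpha^2-4\alpha+1>0$ when $p=2$. Both hold for $\alpha>2+\sqrt3$. Thus $\rho(x,T)^p<r(x)^p+2\bigl(d'(x,S)^p-r(x)^p\bigr)$ for $x\in C_j$. Summing over all points proves the claim.

**Claim 3.5.** *$\mathrm{OPT}_{k-1}\ge2\,\mathrm{OPT}_k$.*

Let $\mu$ be the least $d$-distance between distinct points. Then $\mathrm{OPT}_{n-1}=\mu^p$ and $\mathrm{OPT}_{n-2}\ge2\mu^p$, so the ratio at $n-1$ is at least 2. The ratio at $k=k^*(d)$ is no smaller, which proves the claim.

The two claims give $2\,\mathrm{OPT}_k<\mathrm{OPT}_k+2g$, that is, $\mathrm{OPT}_k<2g$. Claim 3.4 now gives $\mathrm{OPT}'_{k-1}<4g$. As $k+1\le n-1$, we have $\mathrm{OPT}'_{k+1}>0$, so by (3),

$$\mathrm{OPT}'_{k-1}\cdot\mathrm{OPT}'_{k+1}<4g\,(\mathrm{OPT}'_k-g)=(\mathrm{OPT}'_k)^2-(\mathrm{OPT}'_k-2g)^2\le(\mathrm{OPT}'_k)^2 .$$

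Under $d'$, the ratio at $k+1$ therefore exceeds the ratio at $k$. This contradicts $k^*(d')=k$. $\square$

**Remark 3.6.** *Zero distances, which occur in an example of [6], cause no difficulty. Read $a/0$ as $\infty$ for $a>0$ and disregard $0/0$. If some distinct points are at distance zero, the procedure outputs the classes of the relation "distance zero". Hence different parts of $\mathcal C$ are always at positive distance, and if $d$ vanishes on a pair then so does $d'$. When $d'$ vanishes on a pair of distinct points, $f(d')$ therefore refines $\mathcal C$, and equals $\mathcal C$ if it has the same number of parts.*

## 4 Inadmissibility

The proof above uses the triangle inequality for $d'$ once, in Claim 3.4. This use cannot be avoided, even when all clusters have the same size.

**Theorem 4.1.** *For either objective and every $\alpha>1$, there is a $0$-balanced metric instance $d$ with $\alpha$-center proximity that has a non-metric $f(d)$-consistent transformation $d'$ with $k^*(d')=k^*(d)$ and $f(d')\neq f(d)$.*

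Both constructions in this section build on the mechanism of [6, Section 4.2], in which splitting one cluster draws a center away from another.

### 4.1 Proof of Theorem 4.1

It suffices to treat $k$-median, since taking square roots of the distances turns a $k$-median example for $\alpha^2$ into a $k$-means example for $\alpha$. We may assume that $\alpha\ge4$ is an integer. Put $k=\alpha$ and $t=1/(4\alpha)$. Let $m$ be a large odd integer, $\varepsilon=2/m$ and $n=km$. Terms written $O(1)$ stay bounded as $m\to\infty$.

**The original instance.** Let $\mathcal C=\{C_1,\dots,C_k\}$ consist of clusters of size $m$. Fix points $c_i\in C_i$ and $q\in C_1\setminus\{c_1\}$. Call the points of $C_k\setminus\{c_k\}$ *leaves*.

| Pair | $d$ |
|---|---|
| $c_k$ and a leaf | $1$ |
| two leaves | $2$ |
| $q$ and another point of $C_1$ | $2t$ |
| any other pair inside a cluster | $\varepsilon$ |
| $q$ and a point of $C_2$ | $1-t$ |
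| a point of $C_k$ and a point outside $C_k$ | $\alpha$ |
| any other pair | $1+t$ |

In every triangle the two longest sides are equal, except in those with sides $(1,1,2)$ or $(2t,1-t,1+t)$. So $d$ is a metric. For large $m$, each $c_i$ is a center of $C_i$, and the inequalities of $\alpha$-center proximity hold. The next claim is verified in Appendix A.

**Claim 4.2.** *For large $m$, $k^*(d)=k$ and $f(d)=\mathcal C$.*

**The perturbed instance.** Split the leaves into two equal halves. Lower all distances inside each half, and inside $C_1$, to $\varepsilon$. Pick leaves $s_1,s_2$ in different halves and distinct points $x_1,x_2\in C_2$. Raise every distance between clusters to a large number $H$, except that the pairs $(s_1,x_1)$, $(s_2,x_2)$ and $(q,x)$ for $x\in C_2\setminus\{x_1,x_2\}$ keep their distances. This defines a $\mathcal C$-consistent transformation $d'$.

Under $d'$, the part $C_k$ costs at least $m-1$, whichever of its points is the center. The $k$ centers $q,s_1,s_2,c_3,\dots,c_{k-1}$ have total cost at most $(1-t)m+O(1)<m-1$. So $\mathcal C$ is no longer optimal.

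A set of centers of cost below $H$ must meet every $C_i$ with $i\neq2$. It must also either meet $C_2$ or contain both $s_1$ and $s_2$, so it has at least $k$ points. Hence $H\le\mathrm{OPT}'_j\le nH$ for $j<k$, while $\varepsilon\le\mathrm{OPT}'_j\le m$ for $k\le j<n$. The ratio at $k$ is at least $H/m$, and every other ratio is at most $\max\{n,m/\varepsilon\}$. For large $H$ we get $k^*(d')=k$. $\square$

### 4.2 The Role of the Original Elbow

Claim 3.5 uses the fact that $k$ was chosen by the elbow method for $d$. Without this fact, the comparison of the ratios at $k$ and $k+1$ can fail.

Take $k$-median with four clusters of large even size $m$. Let the distances be $1/m$ inside $C_1$ and inside $C_2$, $1$ between $C_1$ and $C_2$, $4$ inside $C_3$ and inside $C_4$, and $20\alpha$ otherwise. These clusters form the optimal partition into four parts, which is balanced and satisfies the inequalities of $\alpha$-center proximity.

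Now lower the distances inside each half of $C_3$ to $1/m$. Up to $O(1)$, the old partition costs $6m$, while $\mathrm{OPT}'_3,\mathrm{OPT}'_4,\mathrm{OPT}'_5$ equal $7m,5m,4m$. The optimal partition has changed, yet $7/5>5/4$. Square roots give the same example for $k$-means. As far as we can see, the argument for [6, Claim 3.10] does not use the elbow method for $d$, and so needs an extra ingredient at this point.

## A Missing Proofs

*Proof of Axioms 2.1 and 2.2.* Scaling by $\lambda$ multiplies all costs by $\lambda^p$, which changes neither the ratios nor the optimal partitions.

Given a partition $\mathcal P$ into $k\in\{2,\dots,n-1\}$ parts, use distance $1$ inside parts and $L>\max\{n^2,\alpha\}$ between parts. Then $\mathrm{OPT}_j=n-j$ for $j\ge k$, and $L^p\le\mathrm{OPT}_j\le nL^p$ for $j<k$. So the ratio at $k$ is the only one that exceeds $n$. Every other partition into $k$ parts costs at least $L^p$, so the output is $\mathcal P$. This instance satisfies $\alpha$-center proximity, and it is $\delta$-balanced whenever $\mathcal P$ is. $\square$

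*Proof of Lemma 3.3.* Let $y\in C_\ell$. For (1) we may assume by symmetry that $r(y)\le r(x)$. Then $\alpha\, r(x)\le d(x,c_\ell)\le d(x,y)+r(y)\le d(x,y)+r(x)$, which gives (1).

For (2), we have $\alpha\, r(x')\le d(x',c_\ell)\le r(x')+r(x)+d(x,y)+r(y)$. With (1), this yields $r(x')\le\frac{\alpha+1}{(\alpha-1)^2}\,d(x,y)$. Since $\alpha>2+\sqrt3$,

$$d(x,x')\le r(x)+r(x')\le\frac{2\alpha}{(\alpha-1)^2}\,d(x,y)<d(x,y).\qquad\square$$

*Proof of Claim 4.2.* Put $F(j)=1+(k-j)(1+t)$. We first show that $\mathrm{OPT}_j=mF(j)+O(1)$ for $2\le j\le k$. The centers $c_1,\dots,c_{j-1},c_k$ give the upper bound.

For the lower bound, take any $j$ centers and ignore $O(1)$ terms. At least $k-j$ clusters have no center. The cluster $C_k$ pays at least $m$, and at least $\alpha m\ge m+(1+t)m$ if it has no center. Any other cluster without a center pays at least $(1+t)m$, except that $C_2$ saves $2tm$ when $q$ is a center. That saving is always offset. If $q$ is the only center in $C_1$, then $C_1$ pays $2tm$. Otherwise at least $k-j+1$ clusters have no center.

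So the ratio at $k$ tends to $2+t$, and the ratio at $3\le j<k$ tends to $1+(1+t)/F(j)<2$. The single center $c_1$ gives $\mathrm{OPT}_1\le m(\alpha-1+F(2))+O(1)$. As $F(2)>\alpha-1$, the ratio at 2 is also below 2 for large $m$.

Next let $k<j\le m+k$ and $u=\max\{m-j,0\}$. With any $j$ centers, there are $u$ non-centers in $C_k$ paying at least $1$ each. The other $n-j-u\ge n-m-k$ non-centers pay at least $\varepsilon$ each. Hence $\mathrm{OPT}_j\ge u+2(k-1)-\varepsilon k$. Opening $c_1,\dots,c_k$ and $j-1-k$ leaves gives

$$\mathrm{OPT}_{j-1}\le(m+k-j)+2(k-1)+2t\le u+3k-1\le2\,\mathrm{OPT}_j,$$

because $k\ge4$ and $m$ is large.

For $j\ge m+k$, we can open all of $C_k$ together with $q,c_1,\dots,c_{k-1}$, so $\mathrm{OPT}_j=\varepsilon(n-j)$. The remaining ratios are therefore at most 2, and $k^*(d)=k$.

Finally, $k$ centers that miss a cluster cost at least $(2-t)m-O(1)>\mathrm{OPT}_k$. So an optimal set of $k$ centers meets every cluster. Each point is closer to all points of its own cluster than to any other point, and hence $f(d)=\mathcal C$. $\square$
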